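# The Exact Complexity of SPIDER-ADMM for Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

SPIDER-ADMM is credited with a speedup of $\sqrt n$ over deterministic ADMM on nonconvex sums of $n$ losses. That figure treats the curvature of the losses and the condition number $\kappa$ of the constraint as constants. We determine how these quantities combine. Let every loss have curvature between $-\ell$ and $L$, and let $\Delta$ measure the initial error. For $\ell\le L$ and separately split regularizers, the unmodified algorithm with one sample per iteration finds an $\epsilon$-stationary point in
$$O\Big(n+\big(L+\kappa\ell+\sqrt{n\ell L}\,\big)\Delta/\epsilon\Big)$$
incremental first-order oracle (IFO) calls. Thus the costs of sampling and conditioning add rather than multiply. All three terms are necessary for this algorithm, and deterministic ADMM needs $\Theta(n(L+\kappa\ell)\Delta/\epsilon)$ calls. The true speedup therefore ranges from $\sqrt n$ to $n$. The upper bound extends to coupled blocks, arbitrary constraint matrices and the online setting. For $\ell\ge L$, we show that making the gradient mapping small has optimal complexity $\Theta(\min\{\sqrt{n\ell L},nL\}\Delta/\epsilon)$. In particular, an upper curvature bound alone permits no stochastic speedup.

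## 1. Introduction

The alternating direction method of multipliers (ADMM) separates a loss from its regularizers through a linear constraint (Boyd et al., 2011). We consider the problem
$$\min_{x,y}\ F(x,y):=\underbrace{\frac1n\sum_{i=1}^n f_i(x)}_{f(x)}+\underbrace{\sum_{j=1}^m g_j(y_j)}_{g(y)}\quad\text{s.t.}\quad Ax+\sum_{j=1}^mB_jy_j=c, \tag{1}$$
with smooth, possibly nonconvex $f_i$ and convex $g_j$. Examples include the graph-guided fused lasso and sparse plus low-rank estimation.

A deterministic iteration reads all $n$ samples. Stochastic ADMM (Ouyang et al., 2013) avoids this cost, and variance reduction restores a fast rate. In the nonconvex case, Jiang et al. (2019) analyzed deterministic ADMM, while Huang et al. (2016) and Zheng and Kwok (2016) analyzed variance-reduced versions. Huang, Chen and Huang (2019) introduced SPIDER-ADMM, with batch size $\sqrt n$ and IFO complexity $O(n+\sqrt n/\epsilon)$. See also Bian et al. (2020).

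Their analysis leaves two matters unexamined. First, the conditioning of $A$ enters a constant that multiplies $\sqrt n$. Second, their smoothness assumption presents a Lipschitz gradient and a quadratic upper bound as equivalent. The first condition bounds curvature on both sides, whereas the second bounds it only from above. The two sides can be very different. In their multi-task experiment, all negative curvature comes from a penalty with weight $10^{-5}$. This suggests two questions:

- *How do the sample size, the conditioning and the two curvature bounds combine in the complexity of stochastic ADMM?*
- *Does any stochastic speedup survive when only the upper bound holds?*

Table 1 summarizes our answers.

**Table 1.** Coefficient of $\Delta/\epsilon$ in the IFO complexity, for small $\epsilon$. The ADMM rows assume $B_i^TB_j=0$ for $i\ne j$. The other methods need the proximal map of the whole constrained regularizer. The last two rows measure the gradient mapping.

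| Regime | Algorithm | Reference | Coefficient |
|---|---|---|---|
| $\ell\le L$ | Deterministic ADMM | Corollary 2 | $\Theta(n(L+\kappa\ell))$ |
| | SPIDER-ADMM, batch $\sqrt n$ | Corollary 2 | $\Omega(\sqrt n(L+\kappa\ell))$ |
| | SpiderBoost | Wang et al. (2019) | $O(\sqrt nL)$ |
| | RapGrad | Lan and Yang (2019) | $\tilde O(n\ell+\sqrt{n\ell L})$ |
| | **SPIDER-ADMM, batch 1** | Corollary 2 | $\Theta(L+\kappa\ell+\sqrt{n\ell L})$ |
| $\ell\ge L$ | SpiderBoost | Wang et al. (2019) | $O(\sqrt n\,\ell)$ |
| | **Best possible algorithm** | Theorems 3 and 4 | $\Theta(\min\{\sqrt{n\ell L},nL\})$ |

### Challenges and Contributions

There are two obstacles to an additive bound.

- Small batches require small steps. The usual estimate of the multiplier increment then forces a large penalty parameter, which makes $\kappa$ multiply $\sqrt n$.
- The usual SPIDER variance bound charges $L^2$ per squared step, even when the losses are nearly convex.

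One inequality removes both. It shows that the variance of the estimator and the second differences of the iterates are controlled by the negative curvature $\ell$.

Our contributions are as follows.

1. We prove the additive upper bound, including for the fully linearized algorithm, which inverts no matrix.
2. We prove matching lower bounds, and so obtain the exact speedup of SPIDER-ADMM over ADMM.
3. We determine the optimal IFO complexity when negative curvature dominates.

Several ingredients have precedents. He and Yuan (2015) proved that successive differences of convex ADMM are monotone, and Hong et al. (2017) used differenced optimality conditions in a nonconvex primal-dual method. Nguyen et al. (2017) controlled the recursive gradient estimator by co-coercivity.

The quantity $\sqrt{n\ell L}$ appears in Allen-Zhu and Yuan (2016) and Lan and Yang (2019). Closest to our upper bound, Condat and Richtárik (2025) showed that PAGE improves as $\ell$ decreases on smooth unconstrained sums. Xin et al. (2022) obtained network-independent complexity for smooth decentralized problems with large $n$.

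Fang et al. (2018) and Zhou and Gu (2019) proved $\sqrt n$ lower bounds under average smoothness. Peng et al. (2026) proved one under individual smoothness, which is the case $\ell=L$ of our Theorem 3. Our proof uses the randomly rotated chains of Woodworth and Srebro (2016) and Carmon et al. (2020).

### Notations

Write $B=[B_1,\dots,B_m]$ and $\|x\|_M^2=x^TMx$. Let $U$ be the strictly block upper triangular part of $B^TB$, and let $\beta=\|U\|$. Splitting a penalty $\sum_jg_j(A_jx)$ by $y_j=A_jx$ gives $B=-I$ and $\beta=0$. The symbols $C$, $c_0$, $O$, $\Omega$, $\Theta$ and $\lesssim$ involve only absolute constants. An IFO call returns $(f_i(x),\nabla f_i(x))$ for a chosen pair $(i,x)$.

## 2. Preliminaries

We use the stationarity measure of Huang, Chen and Huang (2019).

**Definition 1.** A random point $(x,y,z)$ is $\epsilon$-stationary if $\mathbb E\,\mathcal R(x,y,z)\le\epsilon$, where
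$$\mathcal R(x,y,z)=\|\nabla f(x)-A^Tz\|^2+\operatorname{dist}(B^Tz,\partial g(y))^2+\|Ax+By-c\|^2 .$$
We write $\mathcal R_k$ for its value at the $k$-th iterate.

**Assumption 1.** There are $\ell,L>0$ such that, for all $i,x,x'$,
$$-\tfrac\ell2\|x'-x\|^2\le f_i(x')-f_i(x)-\langle\nabla f_i(x),x'-x\rangle\le\tfrac L2\|x'-x\|^2 .$$

**Assumption 2.** Each $g_j$ is closed, proper and convex, and the optimal value $F^*$ is finite. The problem is scaled so that $\|A\|,\|B\|\le1$. The starting point is feasible and satisfies
$$F(x_0,y_0)-F^*+\mathcal R_0/\ell\le\Delta .$$

**Assumption 3.** For a number $\kappa\ge1$, one of the following holds.

- **(a)** $\operatorname{range}B\subseteq\operatorname{range}A$, and the nonzero eigenvalues of $AA^T$ are at least $1/\kappa$. In this case put $\lambda=0$.
- **(b)** $B=-I$ and $g$ is $\lambda$-Lipschitz. Here $A$ is arbitrary and $\kappa$ may be chosen freely.

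Case (a) includes every $A$ of full row rank. Full column rank does not imply (a), and does not allow a multiplier increment to be bounded through its image under $A^T$. Case (b) covers such tall matrices, including those in the two examples above.

The term $\mathcal R_0/\ell$ matters when $\ell\ll L$, but a warm start removes it. An exact proximal gradient step of size $1/L$ for (1), with its multiplier, has $\mathcal R\le 4L^2\|x'-x\|^2$ and lowers $F$ by at least $\frac L2\|x'-x\|^2$. After $\lceil L/\ell\rceil$ such steps, the best point satisfies Assumption 2 with $\Delta$ equal to nine times the original objective gap. This costs $O(nL/\ell)$ IFO calls, independently of $\epsilon$.

## 3. Single-Sample SPIDER-ADMM Method

The augmented Lagrangian of (1) is
$$\mathcal L_\rho(x,y,z)=F(x,y)-\langle z,Ax+By-c\rangle+\tfrac\rho2\|Ax+By-c\|^2 .$$
Algorithm 1 is the method of Huang, Chen and Huang (2019), with $M$ denoting their matrix $G/\eta$.

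> **Algorithm 1 (SPIDER-ADMM).** Given $b,q,K,\rho,M$ and $H=\operatorname{diag}(H_1,\dots,H_m)$, repeat for $k=0,\dots,K-1$:
>
> 1. If $q$ divides $k$, *restart* with $v_k=\nabla f(x_k)$. Otherwise draw a batch $\mathcal I_k$ of $b$ independent uniform indices and set
> $$v_k=v_{k-1}+\tfrac1b\textstyle\sum_{i\in\mathcal I_k}\big(\nabla f_i(x_k)-\nabla f_i(x_{k-1})\big).$$
> 2. Obtain $y_{k+1}$ by minimizing $\mathcal L_\rho(x_k,y,z_k)+\frac12\|y-y_k\|_H^2$ over blocks $1,\dots,m$ in turn, starting from $y_k$.
> 3. Let $x_{k+1}$ minimize $\langle v_k-A^Tz_k,x\rangle+\frac12\|x-x_k\|_M^2+\frac\rho2\|Ax+By_{k+1}-c\|^2$.
> 4. Set $z_{k+1}=z_k-\rho(Ax_{k+1}+By_{k+1}-c)$.
>
> Output a uniformly random one of the iterates $1,\dots,K$.

Deterministic ADMM is the case $v_k=\nabla f(x_k)$ for all $k$. We change only the parameters. For a sufficiently large absolute constant $C_0$ and a number $\mu\ge C_0L$, we require
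$$\begin{gathered}\mu I\preceq M\preceq2\mu I,\qquad \mu I\preceq H\preceq2\mu I,\qquad \max\{C_0\kappa\ell,1/\mu\}\le\rho\le\mu,\\ \rho^2\beta^2\le\ell\mu,\qquad \frac\mu\ell\le q\le\frac{b\mu^2}{C_0\ell L}.\end{gathered}\tag{2}$$
The linearizing choices $M=2\mu I-\rho A^TA$ and $H_j=2\mu I-\rho B_j^TB_j$ are allowed.

## 4. Single-Sample Online SPIDER-ADMM Method

In the online problem, $f(x)=\mathbb E f(x;\zeta)$. We assume that every $f(\cdot;\zeta)$ satisfies Assumption 1 and that its gradient has variance at most $\sigma^2$. The online algorithm uses fresh samples throughout and averages $b_1$ gradients at each restart. To treat both settings together, put $\varsigma^2=\sigma^2/b_1$ online and $\varsigma^2=0$ for finite sums.

## 5. Convergence Analysis

The theorems in this section are proved in the Appendix.

### 5.1 Convergence Analysis of SPIDER-ADMM

Let $d_k=x_{k+1}-x_k$, $p_k=y_{k+1}-y_k$, $\delta_k=z_{k+1}-z_k$ and $e_k=v_k-\nabla f(x_k)$. Define the step energy
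$$E_k=\|d_k\|_M^2+\rho\|Ad_k\|^2+\|p_k\|_H^2+\|\delta_k\|^2/\rho .$$

**Lemma 1.** Suppose Assumptions 1–3 and (2) hold, $\ell\le L$ and $K\ge\mu/\ell$. Then
$$\sum_{k=0}^{K-1}\mathbb E\Big[E_k+\frac{\|e_k\|^2}\mu\Big]\lesssim\Delta+\frac K\mu\Big(\varsigma^2+\frac{\lambda^2}\kappa\Big).$$

**Theorem 1.** Under the same hypotheses,
$$\frac1K\sum_{k=1}^K\mathbb E\,\mathcal R_k\lesssim\frac{\mu\Delta}K+\varsigma^2+\frac{\lambda^2}\kappa .$$

**Corollary 1.** Suppose Assumptions 1–3 hold with $\beta=0$, $L\ge\max\{\ell,1\}$ and $\epsilon\le\ell\Delta$. In case (b), take $\kappa=1+C\lambda^2/\epsilon$. With $b=1$, SPIDER-ADMM finds an $\epsilon$-stationary point with IFO complexity
$$O\Big(n+\big(L+\kappa\ell+\sqrt{n\ell L}\,\big)\frac\Delta\epsilon\Big).$$
The online algorithm has IFO complexity
$$O\Big(\frac{\sigma^2}\epsilon+\frac{(L+\kappa\ell)\Delta}\epsilon+\frac{\sigma\sqrt{\ell L}\,\Delta}{\epsilon^{3/2}}\Big).$$

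*Proof.* Take $\rho=\mu=2C_0(L+\kappa\ell+\sqrt{n\ell L})$, $q=\lfloor\mu^2/(C_0\ell L)\rfloor$ and $K=\lceil C\mu\Delta/\epsilon\rceil$. Then (2) holds and $q\ge n$, so at most $n+3K$ calls are made. Online, replace $n$ by $b_1=1+\lfloor C\sigma^2/\epsilon\rfloor$. ∎

**Remark 1.** The costs also add for coupled blocks. If $\ell L\ge1$, take $\rho=C_0\kappa\ell$ and add $C_0^2\beta^2\kappa^2\ell$ to $\mu$. The complexity then increases by $O(\beta^2\kappa^2\ell\Delta/\epsilon)$, which does not depend on $n$.

### 5.2 Lower Bound on the Number of ADMM Iterations

**Theorem 2.** Let $\ell\le L$, $\kappa\ge1$ and $\epsilon\le\ell\Delta/12$. Put $A=\operatorname{diag}(1,\kappa^{-1/2})$, $B=-I_2$ and $c=0$. Fix any $\rho>0$, any $b,q$, and any diagonal $M,H\succ0$. Then some instance and starting point satisfying Assumptions 1, 2 and 3(a) give
$$\frac1K\sum_{k=1}^K\mathcal R_k\ge2\epsilon\qquad\text{for all }1\le K\le\frac{(L+\kappa\ell)\Delta}{24\,\epsilon}.$$
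The losses in this instance are identical, and $g$ is $\sqrt{200\kappa\epsilon}$-Lipschitz.

**Remark 2.** When $\lambda^2\ge200\epsilon$, take $\kappa=\lambda^2/(200\epsilon)$. This shows that the term $\ell\lambda^2\Delta/\epsilon^2$ arising in case (b) is also necessary for Algorithm 1.

### 5.3 Lower Bound on the IFO Complexity

**Theorem 3.** Let $n\ge4$, let $\ell,L,\Delta>0$ be arbitrary, and let $\epsilon\le c_0\min\{\ell,L\}\Delta/\sqrt n$. Consider any randomized algorithm that makes at most
$$c_0\min\{\sqrt{n\ell L},\ n\ell,\ nL\}\,\Delta/\epsilon$$
IFO calls. In sufficiently high dimension there are losses satisfying Assumption 1, with $f(0)-\inf f+\|\nabla f(0)\|^2/\ell\le\Delta$, on which its output obeys $\mathbb E\|\nabla f(\hat x)\|^2\ge4\epsilon$.

This applies to (1) with $A=I$, $B=-I$, $c=0$ and $g=0$, since then $\mathcal R\ge\frac12\|\nabla f(x)\|^2$.

**Corollary 2.** Let $n\ge4$, $L\ge\max\{\ell,1\}$ and $\epsilon\le c_0\ell\Delta/\sqrt n$. Consider the problems satisfying Assumptions 1, 2 and 3(a) with $\beta=0$. Tune the constant parameters optimally for this class, using scalar or linearizing proximal matrices. The worst-case IFO complexities are then
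$$\Theta\Big(\big(L+\kappa\ell+\sqrt{n\ell L}\,\big)\frac\Delta\epsilon\Big)\ \text{ for SPIDER-ADMM},\qquad\Theta\Big(n(L+\kappa\ell)\frac\Delta\epsilon\Big)\ \text{ for ADMM}.$$
With batch size $\sqrt n$, SPIDER-ADMM needs $\Omega(\sqrt n(L+\kappa\ell)\Delta/\epsilon)$ calls.

*Proof.* Corollary 1 gives the upper bounds, where for ADMM we regard $f$ as a single loss. Theorem 2 bounds the number of iterations from below, and we multiply by the cost of an iteration. Theorem 3 supplies the term $\sqrt{n\ell L}$ when $\ell\ge L/n$. Otherwise that term is at most $L$. ∎

**Remark 3.** The exact speedup over ADMM is
$$\Theta\Big(\min\Big\{n,\ \sqrt n\,\frac{L+\kappa\ell}{\sqrt{\ell L}}\Big\}\Big).$$
Even for $\ell=L$, it reaches order $n$ once $\kappa\ge\sqrt n$. The terms $L$ and $\kappa\ell$ are lower bounds for ADMM only. When $\ell\ge L/n$ and $\kappa\le\sqrt{nL/\ell}$, the third term dominates, and SPIDER-ADMM is optimal among all algorithms.

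### 5.4 Convergence Analysis under One-Sided Smoothness

Now let $\ell\ge L$. Eliminating $y$ turns (1) into $\min f+\phi$, where $\phi(x)=\inf\{g(y):By=c-Ax\}$. Assume that $\phi$ is closed and proper, and define the gradient mapping
$$\mathcal G(x)=2L\big(x-\operatorname{prox}_{\phi/(2L)}(x-\nabla f(x)/(2L))\big).$$
Evaluating the proximal map costs no IFO calls.

**Theorem 4.** Suppose Assumption 1 holds with $L\le\ell\le\infty$, and $(f+\phi)(x_0)-F^*\le\Delta$. Run $x_{k+1}=\operatorname{prox}_{\phi/(2L)}(x_k-v_k/(2L))$, with $v_k$ as in Algorithm 1. If $\ell<nL$, take $q=\lceil\sqrt{nL/\ell}\rceil$ and $b=\lceil8\ell q/L\rceil$. Otherwise take $q=1$. Then
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\mathcal G(x_k)\|^2\le\frac{20L\Delta}K .$$
The IFO complexity is $O(n+\min\{\sqrt{n\ell L},nL\}\Delta/\epsilon)$.

**Remark 4.** Since $\mathcal G=\nabla f$ when $\phi=0$, Theorem 3 shows that this is optimal for small $\epsilon$. Once $\ell\ge nL$, no randomized algorithm improves on the deterministic proximal gradient method by more than a constant factor.

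The choice of measure matters here. Take an $(\ell/2)$-smooth instance from Theorem 3 and move $\frac\ell4\|x\|^2$ from each loss into $g$. The losses become concave while the objective is unchanged. Finding a feasible point with $\mathbb E\mathcal R\le\epsilon$ therefore costs $\Omega(\sqrt n\,\ell\Delta/\epsilon)$, however small $L$ is.

## 6. Conclusion

In SPIDER-ADMM, the upper curvature limits the step size, the lower curvature sets the penalty, and their geometric mean sets the cost of sampling. With one sample per iteration these three costs add, and none can be removed by tuning. An upper curvature bound alone does not support variance reduction. We have not shown that the extra term for coupled blocks, or the online bound, is tight.

## A. Supplementary Materials

Auxiliary notation is local to each subsection.

### A.1 Convergence Analysis of SPIDER-ADMM

Constants hidden by $\lesssim$ do not depend on $C_0$. A dot denotes a backward difference, so that $\dot d_k=d_k-d_{k-1}$. Put
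$$\gamma=\frac\ell\mu\le\frac1{C_0},\qquad N=\frac K\mu\Big(\varsigma^2+\frac{\lambda^2}\kappa\Big),\qquad r_k=Ax_k+By_k-c,\qquad s_k=A^Tz_k-\nabla f(x_k).$$
The updates are Lipschitz maps, so all second moments below are finite.

Steps 2–4 give $\delta_k=-\rho r_{k+1}$ and
$$A^Tz_{k+1}=v_k+Md_k,\qquad \xi_k:=B^T(z_{k+1}+\rho Ad_k)+(\rho U-H)p_k\in\partial g(y_{k+1}).\tag{3}$$
Since $\nabla f$ is $L$-Lipschitz, $\rho\beta\le\mu$ and $1/\mu\le\rho\le\mu$, it follows that
$$\|s_{k+1}\|^2\le\mathcal R_{k+1}\lesssim\|e_k\|^2+\mu E_k.\tag{4}$$

For $k\ge1$, write $\dot v_k=u_k+j_k$ as follows.

- If $k$ is not a restart, $u_k$ is the batch mean of $\nabla f_i(x_k)-\nabla f_i(x_{k-1})$, $V_k$ is the batch mean of their squared norms, and $j_k=0$.
- If $k$ is a restart, $u_k=\nabla f(x_k)-\nabla f(x_{k-1})$, $V_k=\|u_k\|^2$ and $j_k=e_k-e_{k-1}$.

Define
$$D_k=\frac\mu2\|\dot d_k\|^2+\frac1\rho\|\dot\delta_k+\rho A\dot d_k\|^2+\frac{V_k}L .$$

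**Lemma 2.** We have $\mathbb EE_0\lesssim\gamma(\Delta+N)$. For every $k\ge1$ and every realization of the samples,
$$E_k+D_k\le E_{k-1}+\gamma(4E_{k-1}+E_k)-2\langle j_k,d_k\rangle.\tag{5}$$

*Proof.* Monotonicity of $\partial g$ gives $\langle\xi_k-\xi_{k-1},p_k\rangle\ge0$, that is,
$$\langle\delta_k+\rho A\dot d_k,Bp_k\rangle+\langle(\rho U-H)\dot p_k,p_k\rangle\ge0 .$$
Substitute $Bp_k=-\dot\delta_k/\rho-Ad_k$ and $A^T\delta_k=\dot v_k+M\dot d_k$. The identity $2\langle\dot a_k,a_k\rangle=\|a_k\|^2-\|a_{k-1}\|^2+\|\dot a_k\|^2$ then yields
$$E_k-E_{k-1}+\|\dot d_k\|_M^2+\|\dot p_k\|_H^2+\tfrac1\rho\|\dot\delta_k+\rho A\dot d_k\|^2\le-2\langle\dot v_k,d_k\rangle+2\rho\langle U\dot p_k,p_k\rangle.\tag{6}$$
By (2), the last term is at most $\mu\|\dot p_k\|^2+\ell\|p_k\|^2\le\|\dot p_k\|_H^2+\gamma E_k$.

The function $f_i+\frac\ell2\|\cdot\|^2$ is convex and $(L+\ell)$-smooth. For $u=\nabla f_i(x+d)-\nabla f_i(x)$, co-coercivity and $\langle u,d\rangle\ge-\ell\|d\|^2$ give
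$$\|u\|^2\le(L-\ell)\langle u,d\rangle+\ell L\|d\|^2\le L\langle u,d\rangle+2\ell L\|d\|^2 .$$
The same holds for $f$. Hence $\|u_k\|^2\le V_k\le L\langle u_k,d_{k-1}\rangle+2\ell L\|d_{k-1}\|^2$, and
$$-2\langle u_k,d_k\rangle=-2\langle u_k,d_{k-1}\rangle-2\langle u_k,\dot d_k\rangle\le-\frac{2V_k}L+4\gamma E_{k-1}+\frac{2V_k}\mu+\frac\mu2\|\dot d_k\|^2 .$$
Since $\mu\ge2L$, inserting these bounds in (6) proves (5).

For $k=0$, let $\xi_{-1}$ be the point of $\partial g(y_0)$ nearest to $B^Tz_0$. Set $v_{-1}=A^Tz_0$ and $d_{-1}=p_{-1}=\delta_{-1}=0$, which is consistent with $r_0=0$. The same calculation gives (6) with the additional term $2\langle B^Tz_0-\xi_{-1},p_0\rangle$ on the right. Therefore
$$(1-\gamma)E_0\le2\big(\sqrt{\mathcal R_0}+\|e_0\|\big)\sqrt{E_0/\mu}.$$
It follows that $\mathbb EE_0\lesssim(\mathcal R_0+\varsigma^2)/\mu\le\gamma(\Delta+N)$, because $K\gamma\ge1$. ∎

Next define the totals
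$$S=\sum_{k=0}^{K-1}\mathbb EE_k,\qquad D=\sum_{k=1}^{K-1}\mathbb ED_k,\qquad J=\frac1\mu\sum_{k=1}^{K-1}\mathbb E\|j_k\|^2,$$
and put $X=\mathbb E[E_0+E_{K-1}]+D+J$ and $Y=X/(C_0\gamma)$. Note that $X\le Y$.

**Lemma 3.** We have $Y\lesssim(S+\Delta+N)/C_0$ and $\frac1\mu\sum_{k<K}\mathbb E\|e_k\|^2\le N+Y$.

*Proof.* At a restart, $\mathbb E\|e_k\|^2\le\varsigma^2$. At any other step, $e_k-e_{k-1}$ has conditional mean zero, so
$$\mathbb E\|e_k\|^2\le\mathbb E\|e_{k-1}\|^2+\mathbb EV_k/b.\tag{7}$$
Thus $\sum_{k<K}\mathbb E\|e_k\|^2\le K\varsigma^2+qLD/b$. Since $qL/(b\mu)\le1/(C_0\gamma)$, the second claim follows.

There are at most $K/q\le\gamma K$ restarts in $[1,K-1]$. Hence (7) also gives
$$J\lesssim\gamma N+LD/\mu\le\gamma N+D/C_0.\tag{8}$$

Let $k\ge1$ be a restart. Inserting $2|\langle j_k,d_k\rangle|\le\frac14E_k+\frac4\mu\|j_k\|^2$ in (5) shows that $E_k\lesssim E_{k-1}+\|j_k\|^2/\mu$. Consequently,
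$$|\langle j_k,d_k\rangle|\lesssim E_{k-1}+\|j_k\|^2/\mu .$$
No restart occurs at steps $k-q+1,\dots,k-1$. For every $t\in[k-q,k-1]$, (5) therefore gives $E_{k-1}\le E_t+5\gamma\sum_{i=k-q}^{k-1}E_i$. Averaging over $t$ and using $1/q\le\gamma$, we obtain
$$E_{k-1}\le6\gamma\sum_{i=k-q}^{k-1}E_i .$$

Summing (5) now gives $\mathbb EE_{K-1}+D\lesssim\mathbb EE_0+\gamma S+J$. Combine this with (8) and Lemma 2, and absorb $D/C_0$ on the left. The result is $X\lesssim\gamma(S+\Delta+N)$, which is the first claim. ∎

Write $\mathcal L_k=\mathcal L_\rho(x_k,y_k,z_k)$ and $Z=\frac1\rho\sum_{k<K}\mathbb E\|\delta_k\|^2$.

**Lemma 4.** Both $Z$ and $F^*-\mathbb E\mathcal L_K$ are $\lesssim N+Y+\sqrt{Y(S+N)}$.

*Proof.* By (2), $\kappa\mu X/\rho\le Y$.

*Case (a).* Feasibility gives $c\in\operatorname{range}A$, so every $r_k$ and $\delta_k$ lies in $\operatorname{range}A$. For $k\ge1$,
$$\|\delta_k\|^2\le\kappa\|A^T\delta_k\|^2=\kappa\|u_k+j_k+M\dot d_k\|^2\lesssim\kappa(\mu D_k+\|j_k\|^2).$$
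Hence $Z\lesssim X+\kappa\mu X/\rho\lesssim Y$.

Write $r_K=Aw$ with $\|w\|^2\le\kappa\|r_K\|^2\le\kappa E_{K-1}/\rho$. The pair $(x_K-w,y_K)$ is feasible, so Assumption 1 gives
$$\mathcal L_K\ge F(x_K,y_K)-\langle\nabla f(x_K)+s_K,w\rangle\ge F^*-\tfrac L2\|w\|^2-\langle s_K,w\rangle .$$
By (4) and Lemma 3, $F^*-\mathbb E\mathcal L_K\lesssim\mathbb E[\mu\|w\|^2+\|s_K\|^2/\mu]\lesssim N+Y$.

*Case (b).* Here (3) reads $z_{k+1}=-\xi_k-\rho Ad_k-Hp_k$, so $\|z_{k+1}\|^2\lesssim\lambda^2+\mu E_k$. Also $\|\dot\delta_k\|^2\lesssim\rho D_k$, because $\rho\le\mu$. Summation by parts gives
$$\sum_{k=1}^{K-1}\|\delta_k\|^2=\langle\delta_{K-1},z_K\rangle-\langle\delta_0,z_1\rangle-\sum_{k=1}^{K-1}\langle\dot\delta_k,z_k\rangle .$$
By Cauchy–Schwarz,
$$Z\lesssim X+\sqrt{(X/\rho)(K\lambda^2+\mu S)}\le Y+\sqrt{Y(N+S)} .$$
Finally, $(x_K,y_K+r_K)$ is feasible, so $F^*-\mathcal L_K\le(\lambda+\|z_K\|)\|\delta_{K-1}\|/\rho$. The expectation of the right side obeys the same Cauchy–Schwarz bound. ∎

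**Proof of Lemma 1 and Theorem 1.** Step 2 lowers $\mathcal L_\rho$ by at least $\frac12\|p_k\|_H^2$. The objective of step 3 is quadratic with Hessian $M+\rho A^TA$. By Assumption 1, that step changes $\mathcal L_\rho$ by at most
$$-\|d_k\|_M^2-\tfrac\rho2\|Ad_k\|^2+\tfrac L2\|d_k\|^2-\langle e_k,d_k\rangle .$$
Step 4 raises $\mathcal L_\rho$ by $\|\delta_k\|^2/\rho$. Using $|\langle e_k,d_k\rangle|\le\frac\mu4\|d_k\|^2+\frac1\mu\|e_k\|^2$ and $\mu\ge2L$, we obtain
$$\mathcal L_{k+1}-\mathcal L_k\le-\tfrac12E_k+\tfrac1\mu\|e_k\|^2+\tfrac3{2\rho}\|\delta_k\|^2 .$$
Sum this inequality, recall that $\mathcal L_0=F(x_0,y_0)$, and apply Lemmas 3 and 4:
$$S\lesssim\Delta+N+Y+\sqrt{Y(S+N)}\lesssim\Delta+N+C_0^{-1/2}(S+\Delta+N).$$
For large $C_0$ this gives $S\lesssim\Delta+N$, and then $Y\lesssim\Delta+N$. Lemma 1 follows from Lemma 3, and Theorem 1 follows from (4). ∎

### A.2 Proof of Theorem 2

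All losses equal $f$, so $v_k=\nabla f(x_k)$. The functions $f$ and $g$ will depend on one coordinate, and the other coordinate stays at zero. Let $a$, $\mu$ and $h$ be the entries of $A$, $M$ and $H$ in the active coordinate, and put $\nu=\mu+\rho a^2$.

In the first two cases, take
$$f(x)=\tfrac\theta2x^2,\quad g(y)=\lambda|y|,\quad s_0=\sqrt{8\epsilon},\quad\lambda=5\sqrt\kappa\,s_0,\quad x_0=y_0=0,\quad z_0=s_0/a .$$
Then $\mathcal R_0/\ell=8\epsilon/\ell\le\Delta$. Put $s_k=az_k-\theta x_k$, so that $\mathcal R_k\ge s_k^2$. As long as $y$ stays at zero, the iteration is
$$\nu d_k=s_k-\rho a^2x_k,\qquad s_{k+1}=(\mu-\theta)d_k.\tag{9}$$
The variable $y$ stays at zero if $|z_k-\rho ax_k|\le\lambda$. Since $a(z_k-\rho ax_k)=\theta x_k+\nu d_k$, it suffices that the solution of (9) satisfies
$$|\theta x_k+\nu d_k|\le5s_0.\tag{10}$$

*Case 1: $\rho\le\kappa\ell$.* Use the second coordinate and $\theta=-\rho a^2\ge-\ell$. Then (9) gives $s_1=s_0$ and $s_{k+1}-2s_k+s_{k-1}=-(\rho a^2/\nu)s_k$. Therefore
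$$s_k=s_0\frac{\cos((k-\frac12)\omega)}{\cos(\omega/2)},\qquad 2-2\cos\omega=\frac{\rho a^2}\nu,\qquad 0<\omega\le\frac\pi3 .$$
We have $|s_k|\le2s_0/\sqrt3$, $\nu d_k=s_{k+1}$ and $\theta x_k=s_{k+1}-s_k$. Thus (10) holds, and $|f'(x_k)|<3s_0$.

Continue $f$ affinely beyond the points where $|f'|=3s_0$. This leaves the iterates unchanged and makes $F^*=0$. Finally,
$$\sum_{k=1}^K\cos^2\big((k-\tfrac12)\omega\big)=\frac K2+\frac{\sin2K\omega}{4\sin\omega}\ge\frac K4 .$$
Indeed, if $\sin2K\omega<0$, then $2K\omega>\pi$ and $\sin\omega\ge2\omega/\pi>1/K$. The average residual is thus at least $s_0^2/4=2\epsilon$ for every $K$.

*Case 2: $M_{11}+\rho\le L/2$.* Use the first coordinate and $\theta=2\mu+\rho/2\le2\nu\le L$, so that $F^*=0$. With $\tau=(\mu+\rho/2)/\nu\in[\frac12,1)$, the solution of (9) is
$$x_k=\frac{s_0}\nu\cdot\frac{\tau^k-(-1)^k}{1+\tau}.$$
Hence $\nu|x_k|\le\frac43s_0$ and $s_0\le\nu|d_k|\le\frac53s_0$, which verifies (10). Moreover, $s_{k+1}^2=(\tau\nu d_k)^2\ge2\epsilon$ for all $k$.

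*Case 3: neither condition holds.* Use the first coordinate, where $\nu>\max\{\kappa\ell,L/2\}\ge(L+\kappa\ell)/3$. Put $g=0$ and $\alpha=2\sqrt\epsilon$. Let $f'=-\alpha$ up to $x=\Delta/(2\alpha)$. After that, let $f'$ rise with slope $L$ until it reaches zero and stays there.

Set $d=\alpha/(\nu+h)$, $x_0=y_0=0$ and $z_0=-(\rho+h)d$. Then $\mathcal R_0\le4\epsilon$, and Assumption 2 holds because $\Delta/2+2\epsilon/L+4\epsilon/\ell\le\Delta$. Substitution in (3) shows that $x_k=y_k=kd$ and $z_k=z_0$ while $kd\le\Delta/(2\alpha)$. This includes all $k\le\nu\Delta/(8\epsilon)$. For these $k$,
$$\mathcal R_k=(\alpha+z_0)^2+z_0^2\ge\alpha^2/2=2\epsilon .\qquad∎$$

### A.3 Proof of Theorem 3

Fix $T\ge1$, $a\in[1,\sqrt n]$ and a sign $\tau\in\{\pm1\}$. For $w\in\mathbb R^{T\times n}$, write $\xi=\sqrt n\,w$. We build a chain of $T$ links, each of which requires queries to a constant fraction of the losses.

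**Lemma 5.** There are smooth Lipschitz functions $h_1,\dots,h_n$ on $\mathbb R^{T\times n}$, with mean $h$, such that:

1. $-CaI\preceq\tau\nabla^2h_i\preceq C(n/a)I$.
2. $h(0)\le0$, $h\ge-4T$ and $\|\nabla h(0)\|=1$.
3. If at most $n/4$ entries in row $T$ of $\xi$ exceed $\frac14$, then more than $n/2$ entries satisfy both $\xi_{t,j}<\frac12$ and $\partial h/\partial w_{t,j}\le-1/(2\sqrt n)$.
4. Let $\mathcal K$ consist of all rows before row $t$ and at most $n/4$ entries of row $t$, including $(t,i)$. If $|\xi|<\frac14$ outside $\mathcal K$, then setting the entries outside $\mathcal K$ to zero does not change $h_i(w)$.

*Proof.* Choose smooth monotone functions $\psi,\chi:\mathbb R\to[0,1]$. Require $\psi=0$ on $(-\infty,\frac14]$, $\psi=1$ on $[\frac12,\infty)$, $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. Define
$$\begin{aligned}
&\Phi(s)=2+a\varphi(s/a),&&\text{where }\varphi(s)=(s-\tau s^2/2)\chi(2|s|),\\
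&\Phi_0'(s)=(1-\tau s/a)\chi(2|s|),&&\Phi_0(0)=2,\\
&\Theta''(s)=\psi(|s|)\chi(|s|/a)/a,&&\Theta(0)=\Theta'(0)=0,\\
&\Pi'(s)=-\psi(-s),&&\Pi(0)=0 .
\end{aligned}$$
The function $\Phi_0$ is nondecreasing with values in $[0,4]$, and $\Pi\ge0$. The functions $\Phi-\Phi_0$, $\Theta$ and $\Pi$ vanish on $[-\frac14,\frac14]$. The first derivatives of all four functions are bounded by an absolute constant, and $|\Phi|\lesssim a$.

Put $S_0=1$, $S_t=\frac1n\sum_j\psi(\xi_{t,j})$ and $\Gamma_t=\psi(S_{t-1})$. With $C_1=1+\sup|\varphi''|$, set
$$h=\frac1n\sum_{t,j}\big[\Pi(\xi_{t,j})-\Gamma_t\Phi_0(\xi_{t,j})\big],\qquad Q_i=\sum_t\big[\tau C_1\Theta(\xi_{t,i})-\Gamma_t\Phi(\xi_{t,i})\big],$$
and $h_i=h+Q_i-\frac1n\sum_jQ_j$. These functions are smooth and Lipschitz, and property 2 is immediate.

*Property 1.* Let dots denote derivatives along a direction $u$ with rows $u_t$. We have $|\dot S_t|\lesssim\|u_t\|$ and $|\ddot S_t|\lesssim\|u_t\|^2$. The same bounds hold for the row averages of $\Phi_0$ and $\Pi$. Since $\psi\ge0$ has a bounded second derivative, $(\psi')^2\lesssim\psi$. Thus, with $u_0=0$,
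$$|\dot\Gamma_t|\lesssim\sqrt{\Gamma_t}\,\|u_{t-1}\|,\qquad|\ddot\Gamma_t|\lesssim\|u_{t-1}\|^2,\qquad|\ddot h|\lesssim\|u\|^2 .$$
Evaluating the scalar functions at $\xi_{t,i}$, we find
$$\tau\ddot Q_i=\sum_t\Big[nu_{t,i}^2\big(C_1\Theta''-\tau\Gamma_t\Phi''\big)-2\tau\sqrt n\,u_{t,i}\dot\Gamma_t\Phi'-\tau\ddot\Gamma_t\Phi\Big].$$
The factor $C_1\Theta''-\tau\Gamma_t\Phi''$ lies in $[0,C/a]$, and it is at least $\Gamma_t/a$ when $|\xi_{t,i}|\le a$. For $|\xi_{t,i}|\le\frac12$ this follows from $\Phi''=-\tau/a$. For $\frac12\le|\xi_{t,i}|\le a$ it follows from $\Theta''=1/a$ and the choice of $C_1$.

The middle term vanishes when $|\xi_{t,i}|>a$. Otherwise its absolute value is at most $(n/a)\Gamma_tu_{t,i}^2+Ca\|u_{t-1}\|^2$. The last term is $O(a\|u_{t-1}\|^2)$. Hence
$$-Ca\|u\|^2\le\tau\ddot Q_i\le C\frac na\sum_tu_{t,i}^2+Ca\|u\|^2 .$$
Averaging over $i$ gives $|\frac1n\sum_j\ddot Q_j|\lesssim a\|u\|^2$. Property 1 follows because $1\le a\le n/a$.

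*Property 3.* We have $S_T\le\frac14$. Take the first $t$ with $S_t<\frac12$. Then $\Gamma_t=1$, and more than $n/2$ indices $j$ have $\xi_{t,j}<\frac12$. Dependence through $\Gamma_{t+1}$ contributes a nonpositive derivative, since $\Phi_0\ge0$. For these indices,
$$\frac{\partial h}{\partial w_{t,j}}\le\frac{\Pi'(\xi_{t,j})-\Phi_0'(\xi_{t,j})}{\sqrt n}\le-\frac1{2\sqrt n}.$$

*Property 4.* Zeroing the specified entries changes no $S_{t'}$, and $\Gamma_{t'}=0$ for all $t'>t$. So $Q_i$ is unchanged. In $h-\frac1n\sum_jQ_j$, entry $(t',j)$ contributes
$$\tfrac1n\big[\Pi+\Gamma_{t'}(\Phi-\Phi_0)-\tau C_1\Theta\big](\xi_{t',j}),$$
which vanishes outside $\mathcal K$. ∎

**Hiding the coordinates.** Let $W$ be a uniformly random $d\times nT$ matrix with orthonormal columns, indexed by the pairs $(t,j)$. Define
$$\hat f_i(x)=\chi(\|x\|/R)\,h_i(W^Tx)+\tfrac14\|x\|^2 .$$
Because the $h_i$ are Lipschitz, differentiating the cutoff adds Hessian terms that tend uniformly to zero as $R\to\infty$. The gradient of the product stays bounded. Choose $R$ large, independently of $d$ and $W$, so that property 1 holds for $\hat f_i$ with an absolute constant $C_2\ge1$, and so that $\|\nabla\hat f(x)\|\ge1$ for $\|x\|\ge R$. Property 2 also holds for $\hat f$.

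Divide the first $T\lfloor n/4\rfloor$ calls into $T$ equal rounds. At the start of round $t$, reveal all columns belonging to earlier rows. When $(i,x)$ is queried in round $t$, reveal column $(t,i)$. Consider a simulated run that answers each query with the unrevealed columns replaced by zero.

In this run, each query and the output depend only on the algorithm's random seed and the columns revealed so far. Given these, an unrevealed column is uniform on the unit sphere of a subspace of dimension at least $d-nT$. If $\|x\|\le2R$, Chebyshev's inequality gives
$$\Pr\big(|\xi_{t,j}|\ge\tfrac14\big)\le\frac{64nR^2}{d-nT}$$
for that column. For large $d$, a union bound shows that, with probability at least $\frac12$, no such event occurs at any query or at the output.

On this event, property 4 shows that the simulated and true functions agree near every query with $\|x\|\le2R$. They agree trivially near all other queries. The two runs therefore coincide. If the output has norm below $R$, property 3 supplies more than $n/2$ orthonormal directions in which $\hat f$ has derivative at most
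$$-\frac1{2\sqrt n}+\frac1{4\sqrt n}=-\frac1{4\sqrt n}.$$
Whatever its norm, the output thus satisfies $\|\nabla\hat f\|^2\ge\frac1{32}$ on this event. Averaging over $W$ gives a fixed $W$ for which $\mathbb E\|\nabla\hat f(\hat x)\|^2\ge\frac1{64}$.

**Scaling.** Take $\tau=1$ if $\ell\le L$, and $\tau=-1$ otherwise. Put
$$a=\max\Big\{1,\sqrt{\frac{n\min\{\ell,L\}}{\max\{\ell,L\}}}\Big\},\quad\Lambda=\frac{\min\{\ell,L\}}{C_2a},\quad\alpha^2=256\epsilon,\quad T=\Big\lfloor\frac{\Lambda\Delta}{5\alpha^2}\Big\rfloor .$$
The hypothesis on $\epsilon$ ensures $T\ge1$. The losses $f_i(x)=(\alpha^2/\Lambda)\hat f_i(\Lambda x/\alpha)$ have Hessians between $-\ell I$ and $LI$, and
$$f(0)-\inf f+\|\nabla f(0)\|^2/\ell\le(4T+1)\alpha^2/\Lambda\le\Delta .$$
Any algorithm making at most $T\lfloor n/4\rfloor$ calls has $\mathbb E\|\nabla f(\hat x)\|^2\ge\alpha^2/64=4\epsilon$ on one such instance. Finally,
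$$T\lfloor n/4\rfloor\gtrsim n\Lambda\Delta/\epsilon\gtrsim\min\{\sqrt{n\ell L},n\ell,nL\}\,\Delta/\epsilon .\qquad∎$$

### A.4 Proof of Theorem 4

The function $\frac L2\|\cdot\|^2-f_i$ is convex. Its Bregman divergence along step $k$ is
$$D_{i,k}=f_i(x_k)+\langle\nabla f_i(x_k),d_k\rangle+\tfrac L2\|d_k\|^2-f_i(x_{k+1})\ge0 .$$
Put $P_k=L\|d_k\|^2+\frac1n\sum_iD_{i,k}$ and $P=\sum_{k<K}\mathbb EP_k$. Optimality of the proximal step gives $\phi(x_{k+1})-\phi(x_k)\le-\langle v_k,d_k\rangle-2L\|d_k\|^2$. With $|\langle e_k,d_k\rangle|\le\frac L2\|d_k\|^2+\frac1{2L}\|e_k\|^2$, this yields
$$(f+\phi)(x_{k+1})-(f+\phi)(x_k)\le-P_k+\frac{\|e_k\|^2}{2L}.\tag{11}$$

Suppose $\ell<nL$. The convex function above is $(L+\ell)$-smooth, so the squared change of its gradient is at most $2(L+\ell)D_{i,k}$. Therefore
$$\frac1n\sum_i\|\nabla f_i(x_{k+1})-\nabla f_i(x_k)\|^2\le2L^2\|d_k\|^2+\frac{4(L+\ell)}n\sum_iD_{i,k}\le8\ell P_k .$$
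The martingale bound (7) gives $\sum_{k<K}\mathbb E\|e_k\|^2\le(8\ell q/b)P\le LP$. If $\ell\ge nL$, then $e_k=0$, and the bound by $LP$ holds trivially.

Summing (11) gives $P\le2\Delta$. Nonexpansiveness of the proximal map gives $\|\mathcal G(x_k)\|\le2L\|d_k\|+\|e_k\|$, so
$$\sum_{k<K}\mathbb E\|\mathcal G(x_k)\|^2\le8LP+2LP\le20L\Delta .$$
Apart from the first full gradient, the average cost per iteration is $O(\min\{\sqrt{n\ell/L},n\})$. Taking $K=\lceil20L\Delta/\epsilon\rceil$ completes the proof. ∎
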